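# Distance-Preserving Tracking Errors without Centrifugal Forces for Fully-Actuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean tracking error $q-q_d$ records the distance to the reference exactly. When the reference is force-free, the error can also be held constant without force. We prove that a complete Riemannian manifold has an error with both properties near every geodesic segment if and only if its universal cover is a product of a Euclidean space, compact simple Lie groups with bi-invariant metrics, and round spheres of odd dimension. No symmetry is assumed. On every other complete manifold, there is a geodesic along which distance-preserving errors obeying a uniform $C^2$ bound require forces quadratic in the speed. On the products themselves, we lift any reference (with locally Lipschitz velocity) so that holding any error constant takes no more force than following the reference. With this lift, the controller of Welde and Kumar tracks almost globally with no bound on the reference velocity. On a homogeneous Riemannian manifold not covered by such a product, some reference makes that controller fail to track the full state from almost every initial condition, whichever lift is used.

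## I. Introduction

A common way to design a tracking controller is to regulate the system as seen from a frame that travels with the reference. The controller must then cancel the fictitious forces of that frame. In $\mathbb R^n$, the translating frame has two virtues. It is *accurate*, in that the error $e=q-q_d$ is as far from the origin as $q$ is from $q_d$. It is also *inertial* along force-free references, in that no force is needed to keep $e$ constant, however fast the reference moves.

Maithripala, Berg, and Dayawansa [1] carry the method to Lie groups. Welde and Kumar [2], using the error of [3], extend it to homogeneous Riemannian manifolds by lifting the reference to a group of isometries. They observe that their error is accurate. However, their controller contains a centrifugal term, quadratic in the reference speed, and their theorem assumes a lift with bounded body velocity. One may ask whether a better lift, or an error unrelated to any group action, would avoid these costs:

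> *On which Riemannian manifolds can a tracking error be both accurate and inertial?*

The closest earlier work concerns Killing fields of constant length, which generalize Clifford's parallels on $\mathbb S^3$. Building on Wolf's study of symmetric spaces [4], Berestovskii and Nikonorov [5] classified the complete simply connected manifolds in which every geodesic is an orbit of such a field. They are the products listed in the abstract. The flows of these fields are accurate inertial frames of a special kind, since they preserve *all* distances. A general accurate frame preserves only the distance to one moving point.

We show that the list stays the same when isometries are removed from the hypothesis, and even when small forces are allowed under a uniform $C^2$ bound (Theorem 1). On the listed products, we lift arbitrary references so that the Euclidean force bound holds (Proposition 1). Among homogeneous Riemannian manifolds, we show that the velocity assumption of [2] can be dropped on these products, and cannot be dropped on any manifold they do not cover (Theorem 2).

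## II. Mathematical Background

Throughout, $(Q,\kappa)$ is a complete connected Riemannian manifold with a chosen origin $0_Q$. We identify forces with vectors, so that a fully-actuated system obeys $\nabla_{\dot q}\dot q=f$. References $q_d$ are smooth, and $f_d=\nabla_{\dot q_d}\dot q_d$. We write $R_v=R(\cdot,v)v$ for the Jacobi operator and $\operatorname{dist}_{TQ}$ for the Sasaki distance.

### A. Tracking on Homogeneous Spaces

Let a Lie group $G$ act transitively on $Q$ by isometries. A *lift* of $q_d$ is a curve $g_d$ in $G$ with $g_d(t)\cdot 0_Q=q_d(t)$. We allow $C^1$ lifts with locally Lipschitz velocity, in which case second-order equations hold at almost every time.

The controller of [2] applies the unique force under which the error $e=g_d^{-1}\cdot q$ obeys
$$\nabla_{\dot e}\dot e=-\operatorname{grad}P(e)-D\dot e. \tag{1}$$
Here $D$ is a smooth, symmetric, positive-definite damping. The potential $P$ is a navigation function (a proper Morse function whose only local minimizer is $0_Q$), which we take to be bounded below. The set $\mathcal B\subseteq TQ$ of initial errors that converge to rest at $0_Q$ is open and has full measure [2], [6].

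Tracking is *almost global* if, for each initial time, $\operatorname{dist}_{TQ}(\dot q,\dot q_d)\to0$ from a residual set of initial states of full measure.

### B. Symmetric Spaces

If $(\nabla_vR)(\cdot,v)v=0$ for all $v\in TQ$, then $Q$ is locally symmetric [7, Prop. 2.35]. If its curvature is also nonnegative, its universal cover is $\mathbb R^k\times M$, with $M$ a compact simply connected symmetric space. We use the following facts about $M$ from [8].

Write $M=L/K$, where $L$ is the identity component of the isometry group and $K$ fixes a point $o$. The Cartan involution $\theta$ gives $\mathfrak l=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p\cong T_oM$. For $v\in\mathfrak p$, the curve $\exp(tv)\cdot o$ is a geodesic, and the differential of $\exp(tv)$ is parallel transport along it. The irreducible factors of $M$ correspond to ideals $\mathfrak l_i$, and there are constants $c_i>0$ with
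$$|z|^2=-\sum_i c_i\operatorname{tr}\big((\operatorname{ad}z)^2|_{\mathfrak l_i}\big),\qquad z\in\mathfrak p. \tag{2}$$

Every element of $\mathfrak p$ is $K$-conjugate into a fixed maximal abelian subspace $\mathfrak a$. We have $\mathfrak p=\mathfrak a\oplus\bigoplus_\alpha\mathfrak p_\alpha$, summed over the positive roots, and the roots span $\mathfrak a^*$. For $v\in\mathfrak a$, the eigenvalues of $\operatorname{ad}v$ are $0$ and $\pm i\alpha(v)$. The operator $R_v$ vanishes on $\mathfrak a$ and equals $\alpha(v)^2$ on $\mathfrak p_\alpha$. If no root vanishes at $v$, then $\mathfrak p=\mathfrak a\oplus[\mathfrak k,v]$.

If every $\dim\mathfrak p_\alpha$ is even, each irreducible factor is one of the following [9, Sec. 2.5]:

- a compact simple Lie group with a bi-invariant metric;
- a round sphere of odd dimension;
- $SU(2m)/Sp(m)$ with $m\ge3$, or $E_6/F_4$.

In the last two spaces, the tangent space consists of the traceless Hermitian $m\times m$ matrices over $\mathbb D=\mathbb H$, or $3\times3$ matrices over $\mathbb D=\mathbb O$. The stabilizer acts by trace-preserving automorphisms of the Jordan product $\circ$. The diagonal matrices form a maximal abelian subspace, the roots are a fixed multiple of the differences of diagonal entries, and the root spaces are the off-diagonal positions [10].

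**Definition 1.** A *Clifford–Wolf product* is a Riemannian product $H\times\mathbb S^{n_1}\times\dots\times\mathbb S^{n_l}$, with $l\ge0$. Here $H$ is a connected Lie group with a bi-invariant metric, and the spheres are round, of any radii and of odd dimensions $n_j\ge3$. We let $G=H\times\prod_jSO(n_j+1)$ act on it, with $H$ acting by left translations and having its identity as origin.

When $H$ is simply connected, it is a product of a Euclidean space and compact simple groups.

## III. Accurate and Inertial Tracking Errors

### A. Frames and Holding Forces

Let $U_r$ be the open ball of radius $r\in(0,\infty]$ about $0_Q$.

**Definition 2.** A *frame* along $q_d:I\to Q$ is a smooth map $\varphi:I\times U_r\to Q$ such that each $\varphi_t$ is an embedding with $\varphi_t(0_Q)=q_d(t)$. Its *tracking error* is $e=\varphi_t^{-1}(q)$. Its *holding force* $a(t,e)$ is the covariant acceleration of the curve $t\mapsto\varphi_t(e)$. The frame is *inertial* if $a\equiv0$, and *accurate* if
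$$\operatorname{dist}(\varphi_t(e),q_d(t))=\operatorname{dist}(e,0_Q)\quad\text{for all }t,e.$$

Thus $a$ is the force that keeps the error constant. Since $a(t,0_Q)=f_d(t)$, inertial frames exist only along geodesics.

A lift gives an accurate frame $\varphi_t(e)=g_d(t)\cdot e$, with the same time regularity as the lift. Its velocity field $X_t=\dot\varphi_t\circ\varphi_t^{-1}$ is a Killing field. Put $w=d\varphi_t(\dot e)=\dot q-X_t(q)$. Differentiating $q=\varphi_t(e(t))$ twice shows that the controller of [2] is
$$f=a+2\nabla_wX_t-d\varphi_t\big(\operatorname{grad}P(e)+D\dot e\big), \tag{3}$$
where
$$a=\dot X_t+\nabla_{X_t}X_t=\dot X_t-\tfrac12\operatorname{grad}|X_t|^2. \tag{4}$$
The last term of (4) cancels the centrifugal force.

**Example 1 (Spheres).** Write $x\wedge y=xy^{\mathrm T}-yx^{\mathrm T}$. On the unit sphere, the horizontal lift used in [2] has $X=\dot q_d\wedge q_d$. Along a great circle traversed at speed $s$, holding a configuration at distance $\beta$ from that circle takes a force $s^2\sin\beta\cos\beta$.

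**Example 2 (Lie Groups).** For a left-invariant metric, the frame $\varphi_t(e)=q_d(t)\,e$ of [2] is accurate. The frame $\varphi_t(e)=e\,q_d(t)$, whose error is the inverse of that in [1], satisfies $|a|=|f_d|$. Each property is therefore available on its own.

### B. Lifts without Centrifugal Forces

**Proposition 1.** *On a Clifford–Wolf product, every reference has a lift such that each $X_t$ has constant length and, for almost every $t$,*
$$|a(t,e)|\le|f_d(t)|\quad\text{for all }e\in Q. \tag{5}$$
*The lift can be chosen smooth if, in each spherical factor, $\dot q_d=su$ for a smooth function $s$ and a smooth unit vector field $u$ along the reference. This includes all geodesics.*

*Proof.* Squared norms add, so we treat the factors separately. On $H$, take $g_d=q_d$. Then $X_t$ is right-invariant, and $|a|=|f_d|$ because right translations are isometries.

On a sphere, rescaling the metric does not affect (5), so take the unit sphere in $\mathbb R^{n+1}$. Write $p=q_d$, and suppose first that $\dot p=su$ as in the statement. The covariant derivative of $u$ is $b=\dot u+sp$. It is orthogonal to $p$ and $u$, and
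$$|f_d|^2=\dot s^2+s^2|b|^2.$$

Since $n+1$ is even, at some initial time we may choose an orthogonal complex structure $J$ with $Jp=u$. Propagate it by
$$\dot J=[\Omega,J],\qquad \Omega=s\,u\wedge p+b\wedge u.$$
The matrix $\Omega$ is skew, with $\Omega p=\dot p$ and $\Omega u=\dot u$. Hence $J$ remains an orthogonal complex structure with $Jp=u$. Expanding the commutator gives
$$\dot J=b\wedge p+u\wedge Jb. \tag{6}$$
The vectors $p,u,b,Jb$ are mutually orthogonal, so $\dot J$ has operator norm $|b|$.

Set $X=sJ$ and solve $\dot g_d=Xg_d$, starting from a point above $p$. Since $Xp=\dot p$, this is a lift. For constant $e$, the curve $q=g_de$ satisfies $\ddot q=\dot Xq-s^2q$, whose tangential part is $a=\dot Xq$. For fixed $x$, the length $|Jx|$ is constant in time, so $Jx\perp\dot Jx$. Therefore
$$|a|^2=\dot s^2+s^2|\dot Jq|^2\le|f_d|^2.$$
As $q$ ranges over all unit vectors, this also shows that $\|\dot X\|\le|f_d|$.

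For a general reference, define $X$ in this way on each component of $\{t:\dot p\ne0\}$, with $s=|\dot p|$, and put $X=0$ elsewhere. We claim that
$$\|X(t_2)-X(t_1)\|\le\int_{t_1}^{t_2}|f_d|\,dt\qquad(t_1\le t_2).$$
Within one component, this follows by integration. Otherwise $\dot p$ vanishes somewhere in $[t_1,t_2]$, so the integral is at least $|\dot p(t_1)|+|\dot p(t_2)|=\|X(t_1)\|+\|X(t_2)\|$. Thus $X$ is locally Lipschitz, and it generates a lift satisfying (5). ∎

The bound (5) is optimal, since equality holds at $e=0_Q$.

### C. Families of Parallel Geodesics

**Definition 3.** A *family of parallels* to a geodesic $\gamma$ is a family of geodesics $c_y$, indexed by $y$ near $0$ in $T_{\gamma(0)}Q$, such that

1. $c_0=\gamma$ and $c_y(0)=\exp_{\gamma(0)}y$;
2. the initial velocity $\dot c_y(0)$ is $C^1$ in $y$;
3. $\operatorname{dist}(c_y(t),\gamma(t))=|y|$ on a common interval $[0,\delta]$, with $\delta>0$.

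**Proposition 2.** *Let $\varphi^j:[0,\delta]\times U_r\to Q$ be accurate frames along a geodesic $\gamma$. Suppose that their Hessians $\nabla d\varphi^j_t$ are uniformly bounded and their holding forces tend uniformly to zero. Then $\gamma$ has a family of parallels.*

*Proof.* Shrink $r$ so that $U_r$ is a small convex ball and $2r$ is less than the injectivity radius on the closed $r$-neighborhood of $\gamma([0,\delta])$. By accuracy, the differential of $\varphi^j_t$ at $0_Q$ is an isometry. The Hessian bound then bounds $d\varphi^j_t$ on $U_r$.

The speeds of the trajectories $t\mapsto\varphi^j_t(e)$ are also uniformly bounded. Otherwise, since the accelerations are bounded, some sequence of trajectories has initial speeds $\sigma_j\to\infty$. In the rescaled time $\sigma_jt$, a subsequence converges to a unit-speed geodesic on $[0,\infty)$ that stays within distance $r$ of $\gamma(0)$. This contradicts the choice of $r$.

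By the Arzelà–Ascoli theorem, a subsequence of the frames converges uniformly to a map $\varphi$. It satisfies the accuracy identity, and its trajectories are geodesics of uniformly bounded speed. By the Hessian bound, each $\varphi_t$ is $C^1$, with isometric differential at $0_Q$. For a small fixed $t_1>0$, the initial velocity of a trajectory equals
$$t_1^{-1}\exp_{\varphi_0(e)}^{-1}\varphi_{t_1}(e),$$
which is $C^1$ in $e$. It remains to index the trajectories by the local $C^1$ coordinate $y=\exp_{\gamma(0)}^{-1}\varphi_0(e)$. ∎

**Proposition 3.** *Let $c_y$ be a family of parallels to a geodesic with initial velocity $v$. Let $Y(t)$ be the derivative of $y\mapsto c_y(t)$ at $0$, expressed in a parallel orthonormal basis. Then $Y(t)=e^{tS}$ for a skew matrix $S$ with $S^2=-R_v$. Moreover, $(\nabla_vR)(\cdot,v)v=0$.*

*Proof.* By Definition 3, $Y(t)$ is orthogonal and $Y(0)=I$. Hence $S(t)=\dot YY^{-1}$ is skew. With $R(t)$ the matrix of $R_{\dot\gamma(t)}$, we have
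$$\big(\ddot Y+R(t)Y\big)Y^{-1}=\dot S+S^2+R(t). \tag{7}$$
The left side vanishes by the Jacobi equation. The skew part of (7) gives $\dot S=0$. The symmetric part then shows that $R(t)=-S^2$ is constant. ∎

## IV. Classification of the Manifolds

The main result says that centrifugal forces can either be removed or must grow quadratically with speed.

**Theorem 1.** *Let $(Q,\kappa)$ be a complete connected Riemannian manifold.*

*(a) If its universal cover is a Clifford–Wolf product, then every compact geodesic segment has an accurate inertial frame, on some ball $U_r$.*

*(b) Otherwise, there is a unit-speed geodesic $\gamma$ with the following property. For all $\delta,r,C>0$, there is $c>0$ such that, for every $s>0$, each accurate frame $\varphi:[0,\delta/s]\times U_r\to Q$ along $t\mapsto\gamma(st)$ with $|\nabla d\varphi_t|\le C$ satisfies*
$$\sup|a|\ge c\,s^2.$$

*In particular, every compact geodesic segment has an accurate inertial frame if and only if the universal cover is a Clifford–Wolf product.*

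**Remark 1.** Part (a) also follows from [5]. The converse does not reduce directly to that work, because accurate inertial frames need not consist of isometries. On $\mathbb S^5\subset\mathbb C\oplus\mathbb R^4$, launch a geodesic from each point $q=(z,x)$ with velocity $(iz,J(q)x)$, where $J(q)$ is *any* smooth family of orthogonal complex structures on $\mathbb R^4$. Each stays at constant distance from $(e^{it},0)$. Near a segment of that geodesic, this gives an infinite-dimensional family of accurate inertial frames.

*Proof of Theorem 1.* For (a), apply Proposition 1 to a geodesic of the universal cover. Then restrict the frame to a small ball and project it to $Q$. The last assertion follows from (a) and (b), since a single frame has bounded Hessian after its domain is shrunk.

For (b), suppose that no geodesic has the stated property. After rescaling time, Proposition 2 shows that every unit-speed geodesic has a family of parallels. The same holds at any nonzero speed, and in the universal cover. We may therefore assume that $Q$ is simply connected, and we must show that it is a Clifford–Wolf product.

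*Step 1: Reduction to two exceptional cases.* By Proposition 3, $Q$ is symmetric, and $R_v=S^{\mathrm T}S\ge0$ for all $v$. Thus $Q=\mathbb R^k\times M$ as in Section II-B, and we may assume that $M$ is not a point.

Choose $v\in\mathfrak a$ at which the positive roots take distinct positive integer values. To do so, give the simple roots generic positive rational values and clear denominators. Since $S$ commutes with $S^2=-R_v$, it preserves each eigenspace $\mathfrak p_\alpha$. There $S/\alpha(v)$ is a complex structure, so $\dim\mathfrak p_\alpha$ is even. It remains to exclude the factors $SU(2m)/Sp(m)$, $m\ge3$, and $E_6/F_4$.

*Step 2: The parallels are translates of the reference.* Let $c_y$ be parallels to $\gamma(t)=\exp(tv)\cdot o$, and take $y\in\mathfrak p$ small. Geodesics are analytic, as is the squared distance below the injectivity radius. Hence $\operatorname{dist}(c_y(t),\gamma(t))=|y|$ for all $t\in\mathbb R$. The Euclidean component of $c_y$ is then bounded, hence constant, so $c_y$ lies in $M$.

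Because $\mathfrak p=\mathfrak a\oplus[\mathfrak k,v]$, the map $L\times\mathfrak a\to TM$ given by $(g,v')\mapsto dg(v')$ is a submersion at $(1,v)$. Thus
$$c_y(t)=g\exp(tv')\cdot o$$
for some $v'\in\mathfrak a$ and some $g$ near the identity. Since $M$ is compact, $g$ moves every point by at most a small number $\varepsilon$. Since $v$ and $v'$ commute,
$$\operatorname{dist}\big(\exp(t(v'-v))\cdot o,\;o\big)\le|y|+\varepsilon\quad\text{for all }t.$$
A nonconstant geodesic from $o$ cannot remain in so small a ball. Hence $v'=v$.

*Step 3: Constant distance forces all invariants to be constant.* Put $h(t)=\exp(-tv)\,g\exp(tv)$. Define $z_y(t)\in\mathfrak p$ by
$$h(t)\cdot o=\exp(z_y(t))\cdot o,\qquad|z_y(t)|=|y|.$$
This is the position of $c_y$ relative to $\gamma$, in the parallel basis. Since $h\in\exp(z_y)K$ and $\operatorname{Ad}K$ commutes with $\theta$,
$$A(t):=\operatorname{Ad}_{h(t)}\,\theta\,\operatorname{Ad}_{h(t)}^{-1}\,\theta=\exp\big(2\operatorname{ad}z_y(t)\big).$$

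The numbers $\alpha(v)$ are integers, so the entries of $A(t)$ are trigonometric polynomials. Its restrictions $A_i$ to the ideals $\mathfrak l_i$ are orthogonal and close to the identity. By (2),
$$\sum_ic_i\operatorname{tr}\big((\log A_i(t))^2\big)=-4|y|^2.$$
Lemma 1 of the Appendix shows that the spectrum of $A(t)$ is constant. So is the spectrum of $\operatorname{ad}z_y(t)$.

Because the roots span $\mathfrak a^*$, only finitely many elements of $\mathfrak a$ have a given adjoint spectrum. Thus $z_y(t)$ lies in finitely many $K$-orbits. By continuity, $F(z_y(t))=F(y)$ for every $K$-invariant polynomial $F$ on $\mathfrak p$. Proposition 3 gives $z_{\epsilon y}(t)=\epsilon\,e^{tS}y+o(\epsilon)$. For homogeneous $F$, it follows that
$$F(e^{tS}y)=F(y)\quad\text{for all }y\in\mathfrak p,\ t\in\mathbb R. \tag{8}$$

*Step 4: The cubic invariant.* Suppose that $M$ has one of the two exceptional types of factor. In the matrix model of that factor, let $F(y)=\operatorname{tr}(y\circ(y\circ y))$, extended to $\mathfrak p$ by projection. Consider matrices whose only nonzero entries are $y_{12}=x_1$, $y_{23}=x_2$, $y_{31}=x_3$ and their conjugates. On these,
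$$F(y)=6\operatorname{Re}\big((x_1x_2)x_3\big).$$

The three entries lie in three root spaces, each preserved by $S$. With suitable signs, the corresponding roots take values $\omega_1,\omega_2,\omega_3$ at $v$ that are nonzero and sum to zero. On these spaces $S=\omega_jJ_j$, with $J_j^2=-I$. Equation (8) now contradicts Lemma 2 of the Appendix. Hence $Q$ is a Clifford–Wolf product. ∎

## V. Tracking with Unbounded Reference Velocity

The controller (3) regulates the error almost globally for every lift. The velocity bound in [2] is used only to deduce that the state converges to the reference state.

**Theorem 2.** *Let $Q$ be a homogeneous Riemannian manifold, and fix $P$ and $D$ as in (1).*

*(a) If $Q$ is a Clifford–Wolf product, then (3), with the lift of Proposition 1, achieves almost global tracking of every smooth reference.*

*(b) If the universal cover of $Q$ is not a Clifford–Wolf product, there is a smooth reference such that, for every lift, the states at time $0$ from which (3) gives $\operatorname{dist}_{TQ}(\dot q,\dot q_d)\to0$ form a set of measure zero.*

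*Proof of (a).* Let $Z=\varphi_t^*X_t$. This field is right-invariant on $H$ and has the form $x\mapsto sJx$ on each sphere. The Sasaki isometry $d\varphi_t^{-1}$ sends $\dot q$ to $\dot e+Z(e)$ and $\dot q_d$ to $Z(0_Q)$. Therefore
$$\operatorname{dist}_{TQ}(\dot q,\dot q_d)\le|\dot e|+\operatorname{dist}_{TQ}\big(Z(e),Z(0_Q)\big). \tag{9}$$
We show that the last term tends to zero as $e\to0_Q$, uniformly over all such $Z$.

Let $\Gamma$ be the Lie group of isometries generated by the left and right translations of $H$ and the rotations of the spheres. Let $\mathfrak m$ consist of the Killing fields in its Lie algebra whose covariant derivative vanishes at $0_Q$. Then $\mathfrak m$ generates that Lie algebra. On a sphere, it consists of the matrices $x\wedge0_Q$, which generate $\mathfrak{so}(n+1)$. On $H$, it contains the sums $\xi^L+\xi^R$ of left- and right-invariant fields. Their brackets are $[\xi,\eta]^L-[\xi,\eta]^R$, and $\mathfrak h$ is the sum of $[\mathfrak h,\mathfrak h]$ and its center, on which $\xi^L=\xi^R$.

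By the Chow–Rashevskii theorem [11, Ch. 2], each $h\in\Gamma$ is joined to the identity by a curve $h(\tau)$ with body velocity in $\mathfrak m$ and length $\ell(h)$, where $\ell(h)\to0$ as $h\to1$. For any $z\in T_{0_Q}Q$, the field $dh(\tau)z$ is parallel along $h(\tau)\cdot0_Q$. It is thus a horizontal curve in $TQ$, and
$$\operatorname{dist}_{TQ}(dh(z),z)\le\ell(h),$$
regardless of the size of $z$.

For $e$ near $0_Q$, there is an $h\in\Gamma$ near the identity that preserves $Z$ and sends $0_Q$ to $e$. On $H$, take right translation by $e$. On a sphere, take an element of the unitary group of $J$, which acts transitively. This choice is uniform in $J$, since all orthogonal complex structures are conjugate under the compact group $O(n)$ fixing the origin.

Now $Z(e)=dh(Z(0_Q))$, which gives the uniform estimate. Hence (9) tends to zero for every initial error in $\mathcal B$. At each initial time, errors and states correspond by a diffeomorphism, so tracking is almost global.

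*Proof of (b).* Some unit vector $u\in T_{0_Q}Q$ is not the value of a Killing field of constant length. Otherwise, by homogeneity and (4), the flows of such fields would give accurate inertial frames along all geodesics, contrary to Theorem 1.

For a Killing field $Z$, put $\psi_Z=|Z|^2-|Z(0_Q)|^2$. A homogeneous metric and its Killing fields are analytic. The functions $\psi_Z$ therefore span a finite-dimensional space $\mathcal V$ of analytic functions, on which $\|\psi\|=\sup_{U_1}|\psi|$ is a norm. If $Z\ne0$ and $Z(0_Q)\in\mathbb Ru$, then $\psi_Z\neq0$ by the choice of $u$. Since $\psi_Z$ is quadratic in $Z$, compactness gives $c>0$ such that
$$\|\psi_Z\|\ge c\,|Z(0_Q)|^2\quad\text{whenever }Z(0_Q)\in\mathbb Ru. \tag{10}$$

Let $\mu$ be a probability measure on $\mathcal B$ with the same null sets as the volume. For each positive integer $k$, regard the solution $e(k)$ of (1) as a function of the initial error, and set
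$$m_k(\eta)=\sup_{\psi\in\mathcal V,\ \|\psi\|=1}\mu\big\{|\psi(e(k))|\le\eta\big\}.$$
Then $m_k(\eta)\to0$ as $\eta\to0$. If not, compactness of the unit sphere of $\mathcal V$ and the reverse Fatou lemma would give a nonzero $\psi$ with $\mu\{\psi(e(k))=0\}>0$. But the zero set of $\psi$ is null, and $e(k)$ is a submersion on $\mathcal B$.

Choose $s_k\ge1$ with $m_k\big(3/(cs_k)\big)\le1/k$. Choose a smooth function $\lambda$ with $\lambda(k)=0$ and $\dot\lambda(k)=s_k$ for all $k\ge1$, and let
$$q_d(t)=\exp_{0_Q}\big(\lambda(t)u\big).$$
For any lift, the isometry $\varphi_k$ fixes $0_Q$, and $X_k(0_Q)=s_ku$. By (10), the function $\psi_k=\psi_{X_k}\circ\varphi_k\in\mathcal V$ has norm at least $cs_k^2$. Therefore
$$E_k=\big\{|\psi_k(e(k))|\le3s_k\big\}\quad\text{satisfies}\quad\mu(E_k)\le1/k.$$

Suppose that tracking occurs from an initial error in $\mathcal B$. The speed is a $1$-Lipschitz function on $TQ$, and $|\dot q-X_t(q)|=|\dot e|\to0$. For all large $k$, it follows that $|X_k(q(k))|$ is within $1$ of $s_k$, so $|\psi_k(e(k))|\le2s_k+1\le3s_k$. The initial error thus lies in $\liminf_kE_k$, which is null. Since the complement of $\mathcal B$ is also null, the claim follows. ∎

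## VI. Consequences for Spheres and Rigid Bodies

On spheres, the outcome depends on the parity of the dimension.

**Corollary 1 (Odd Spheres).** *On the unit sphere $\mathbb S^n$, with $n\ge3$ odd, let $X=sJ$ be constructed from (6) as in Proposition 1. For any $k_P,k_D>0$, the policy*
$$f=\dot Xq+(I-qq^{\mathrm T})(2Xw+k_Pq_d)-k_Dw,\qquad w=\dot q-Xq,$$
*achieves almost global tracking of every smooth reference. Its holding force satisfies $|\dot Xq|\le|f_d|$ for almost every $t$.*

*Proof.* This is (3) with $P(e)=-k_P\,0_Q^{\mathrm T}e$ and $D=k_DI$. Apply Proposition 1 and Theorem 2(a). ∎

Along a geodesic, define the *centrifugal gain* of a frame as the operator norm of the derivative of $a(t,\cdot)$ at $0_Q$.

**Corollary 2 (Even Spheres).** *On the unit sphere $\mathbb S^n$, with $n\ge2$ even, every accurate frame along a geodesic of speed $s$ has centrifugal gain at least $s^2/2$ at all times. Some lift attains this value, whereas the horizontal lift has gain $s^2$.*

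*Proof.* Let $Y(t)$ be the differential of $\varphi_t$ at $0_Q$, in a parallel basis. It is orthogonal by accuracy, and the derivative of $a$ is $\ddot Y+RY$. By (7), the gain is $\|\dot S+S^2+R\|$, which is at least the norm $\|S^2+R\|$ of its symmetric part.

The two lowest eigenvalues of $R$ are $0$ and $s^2$. Those of $-S^2$ coincide, since $S$ is skew and $n$ is even. Weyl's eigenvalue inequality gives $\|S^2+R\|\ge s^2/2$.

Every constant skew $S$ is realized by the lift $\exp(tv)\exp(tS)$, and the horizontal lift has $S=0$. For equality in the bound, let $S$ rotate a plane containing $v$ at rate $s/\sqrt2$, with $S^2=-s^2I$ on the orthogonal complement. ∎

**Example 3 (Satellite Pointing).** The axisymmetric satellite of [2] reduces to a system on $\mathbb S^2$. During a great-circle slew at rate $s$, spinning the lift about the reference direction at rate $s/\sqrt2$ halves the centrifugal gain. No accurate frame does better. The spin is internal to the controller.

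**Example 4 (A Free Rigid Body).** The aerial robot of [2] evolves on $\mathbb R^3\times SO(3)$. Its universal cover is a Clifford–Wolf product exactly when the factor $\mathbb S^3$ is round, that is, when the three principal moments of inertia are equal. In that case Theorem 2(a) removes the velocity assumption. Otherwise, no error combines the two properties in Example 2 along all free motions.

## VII. Discussion

Smooth dependence on the error matters in Theorem 1. On $\mathbb S^4$, any great circle and any point lie in a common great $\mathbb S^3$. Some geodesic through the point therefore stays at constant distance from the reference, but these geodesics cannot be assembled into a frame. On the other hand, first-order information does not suffice. The spaces $SU(2m)/Sp(m)$ and $E_6/F_4$ satisfy the curvature conditions of Proposition 3, and Steps 2–4 are needed to exclude them.

The results have several limitations.

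- The bound (5) concerns the holding force. The Coriolis term $2\nabla_wX_t$ in (3) remains. It is linear in the reference speed and vanishes with the velocity error.
- The lift of Proposition 1 may fail to be smooth at instants when a spherical component of the reference is at rest.
- Theorem 2(b) concerns the controller (3) and convergence of the full state. The configuration still converges almost globally.
- Theorem 1 concerns frames near the reference. For quotients of Clifford–Wolf products that are not themselves such products, we have not settled the existence of global frames or the analogue of Theorem 2(a).

## VIII. Conclusion

Among complete Riemannian manifolds, accurate inertial tracking errors exist near all geodesic segments exactly on those covered by products of bi-invariant Lie groups and odd-dimensional round spheres. On the products themselves, an explicit lift recovers the Euclidean bound on the holding force and removes the need for a bound on the reference velocity.

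## Appendix: Two Lemmas Used in Theorem 1

**Lemma 1.** *Let $A_i(t)$ be finitely many orthogonal matrices whose entries are trigonometric polynomials in $t$, and which never have the eigenvalue $-1$. Let $c_i>0$, and let $\log$ denote the principal logarithm. If $\sum_ic_i\operatorname{tr}\big((\log A_i(t))^2\big)$ is constant, then each $A_i(t)$ has constant spectrum.*

*Proof.* The entries are Laurent polynomials in $\zeta=e^{it}$. Let $\Sigma$ be the compact connected Riemann surface of a splitting field, over $\mathbb C(\zeta)$, of the product of the characteristic polynomials. The eigenvalues, listed with multiplicity, are meromorphic functions $\lambda_1,\dots,\lambda_N$ on $\Sigma$. None is identically zero. Give $\lambda_j$ the weight $w_j=c_i$ of the matrix to which it belongs.

Choose a point above the unit circle at which $\zeta$ is a local coordinate. Near it, the principal logarithms of the $\lambda_j$ are holomorphic. The function
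$$W=\sum_jw_j(\log\lambda_j)^2$$
is constant along an arc. It is therefore constant nearby, and it remains constant under analytic continuation of the logarithms.

Suppose that some $\lambda_j$ is nonconstant. It then has a zero $x\in\Sigma$. Let $k_j\in\mathbb Z$ be the order of $\lambda_j$ at $x$, for each $j$. Continue the logarithms along a path toward $x$ that avoids all zeros and poles and ends along the positive real axis of a local coordinate $\xi$ centered at $x$. As $\xi\to0^+$, we have $\log\lambda_j=k_j\log\xi+O(1)$, so
$$W=\Big(\sum_jw_jk_j^2\Big)(\log\xi)^2+O(|\log\xi|).$$
The leading coefficient is positive, which contradicts the constancy of $W$. ∎

**Lemma 2.** *Let $\mathbb D$ be $\mathbb H$ or $\mathbb O$, and let $\tau(x_1,x_2,x_3)=\operatorname{Re}((x_1x_2)x_3)$. Let $\omega_1,\omega_2,\omega_3$ be nonzero real numbers with sum zero. There are no real-linear maps $J_j:\mathbb D\to\mathbb D$ with $J_j^2=-I$ such that*
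$$\tau\big(e^{t\omega_1J_1}x_1,\;e^{t\omega_2J_2}x_2,\;e^{t\omega_3J_3}x_3\big)=\tau(x_1,x_2,x_3)$$
*for all $t\in\mathbb R$ and all $x_j\in\mathbb D$.*

*Proof.* Suppose that such maps exist, and extend $\tau$ complex-trilinearly to $\mathbb D\otimes\mathbb C$. Take eigenvectors with $J_jx_j=i\epsilon_jx_j$, where $\epsilon_j=\pm1$. Invariance forces $\tau(x_1,x_2,x_3)=0$ unless $\sum_j\epsilon_j\omega_j=0$. If one sign $\epsilon_j$ differs from the other two, this sum is $\pm2\omega_j\ne0$. Only triples with equal signs contribute, so
$$\tau(J_1x_1,x_2,x_3)=\tau(x_1,J_2x_2,x_3)=\tau(x_1,x_2,J_3x_3)$$
for all arguments.

For arguments in $\mathbb D$, it follows that
$$\hat\tau(x_1,x_2,x_3)=\tau(x_1,x_2,x_3)-i\,\tau(J_1x_1,x_2,x_3)$$
is complex-trilinear on the spaces $(\mathbb D,J_j)\cong\mathbb C^d$, where $d$ is $2$ or $4$. The determinant of the bilinear form $\hat\tau(x_1,\cdot,\cdot)$ is a homogeneous polynomial in $x_1\in\mathbb C^d$. Since $d\ge2$, it vanishes at some $x_1\neq0$.

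There is then an $x_2\ne0$ with $\operatorname{Re}((x_1x_2)x_3)=0$ for all $x_3$. This means that $x_1x_2=0$, which is impossible in a division algebra. ∎
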